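# THE FULLY LINEARIZED ADMM REVISITED: A SHORT PROOF BY A GAIN ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wang, and He proposed a fully linearized Alternating Direction Method of Multipliers (ADMM) for basis pursuit and other two-block convex programs, in which the second step size is enlarged by a factor $\tau\in(1,4/3)$. We give a short, self-contained proof of its ergodic $\mathscr O(1/t)$ rate for a constant penalty parameter. The key observation is that each increment of the second block is no longer than a perturbed gradient step from the previous increment. This replaces the splitting of an indefinite matrix and the two estimates of a cross term in the existing proof. We obtain, for every $\tau\in[1,4/3]$, exactly the constant derived in that proof. The constant is misprinted in the original theorem statements, and an example shows that the correction is necessary. For closed convex functions admitting a KKT point, the same estimate gives convergence of the iterates when $\tau\in[1,4/3)$ and the penalty parameters are nondecreasing and bounded.

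**Keywords.** Basis pursuit; linearized ADMM; indefinite proximal term; ergodic convergence rate.

**2020 Mathematics Subject Classification.** 90C25, 65K05.

## 1. INTRODUCTION

A standard convex model for recovering a sparse vector from linear measurements is Basis Pursuit [2], which minimizes $\|u\|_1$ subject to $Cu=b$. After the partition $u=(x,y)$ and $C=(A,B)$, it becomes the case $\theta_1=\|\cdot\|_1$, $\theta_2=\|\cdot\|_1$ of

$$\min_{x\in\mathbb R^{n_1},\,y\in\mathbb R^{n_2}}\{\theta(u):=\theta_1(x)+\theta_2(y)\mid Ax+By=b\},\tag{1.1}$$

where $b\in\mathbb R^m$ and $\theta_1,\theta_2$ are proper convex functions. These may take the value $+\infty$, so convex constraints on $x$ and $y$ are included. Wu, Wang, and He [11] solve (1.1) by an ADMM that linearizes both subproblems and multiplies the second step size by $\tau\in(1,4/3)$. Their main theorem [11, Theorems 3.2 and A.3] is an ergodic $\mathscr O(1/t)$ rate. It is accompanied by two convergence results [11, Theorems A.1 and A.2].

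The difficulty is that the proximal term of the second subproblem can be indefinite when $\tau>1$. The threshold $4/3$ is due to He, Ma, and Yuan [5], who also showed that it cannot be enlarged, and the proof in [11] adapts their argument. The same threshold was later established for primal-dual methods, e.g., in [1, 7, 9]. These analyses split an indefinite matrix into semidefinite parts or verify a Lyapunov inequality by several completions of squares.

In this paper, we estimate the *length* of the increments of $y$ instead. Nonexpansiveness of the proximal step bounds each increment by a perturbed gradient step from the previous one. Such a recursion amplifies the perturbation by a factor of at most $\tau/(2-\tau)$. The usual ADMM inequality can absorb a factor of up to $2$, which is the condition $\tau\le4/3$. Varying penalty parameters require no additional estimate. Apart from elementary facts about subdifferentials, no outside result is used.

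Section 2 recalls the algorithm, the theorem, and the known proofs. Section 3 contains the new proof of the rate. Section 4 gives an example concerning the misprinted constant, and Section 5 concludes. Convergence of the iterates is deduced in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=\langle v,Hv\rangle$ for $H\succeq0$, and $\rho(\cdot)$ for the spectral radius. We set $w=(x,y,\lambda)$ and $\mathscr W=\operatorname{dom}\theta_1\times\operatorname{dom}\theta_2\times\mathbb R^m$.

## 2. REVIEW ON THE FULLY LINEARIZED ADMM

We first fix the statement to be proved and then describe the existing arguments.

**2.1. The algorithm and its rate.** Throughout the paper, the parameters satisfy

$$\gamma_1,\gamma_2>0,\quad\gamma_1\rho(A^\top A)\le1,\quad\gamma_2\rho(B^\top B)\le1,\quad1\le\tau\le\tfrac43,\quad0<\beta_0\le\beta_1\le\cdots,\tag{2.1}$$

and we write $\sigma=\tau\gamma_2$. Starting from any $w^0$, the scheme [11, (A.2)], called LR-ADMM there, is

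$$
\left\{
\begin{aligned}
x^{k+1}&=\arg\min_x\Big\{\theta_1(x)+\frac{\beta_k}{2\gamma_1}\Big\|x-x^k+\gamma_1A^\top\Big(Ax^k+By^k-b-\frac{\lambda^k}{\beta_k}\Big)\Big\|^2\Big\},\\
\widehat\lambda^k&=\lambda^k-\beta_k(Ax^{k+1}+By^k-b),\\
y^{k+1}&=\arg\min_y\Big\{\theta_2(y)+\frac{\beta_k}{2\sigma}\Big\|y-y^k-\frac{\sigma}{\beta_k}B^\top\widehat\lambda^k\Big\|^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta_k(Ax^{k+1}+By^{k+1}-b).
\end{aligned}\right.\tag{2.2}
$$

We assume that the minimizers exist, which is automatic when $\theta_1$ and $\theta_2$ are closed. Put $\widehat w^k=(x^{k+1},y^{k+1},\widehat\lambda^k)$ and

$$P=\frac1{\gamma_1}I-A^\top A\succeq0,\qquad H_k=\operatorname{diag}\Big(\beta_kP,\ \frac{\beta_k}{\sigma}I,\ \frac1{\beta_k}I\Big).$$

Accuracy is measured by the gap

$$G(\widehat w,w)=\theta(\widehat u)-\theta(u)+\langle\widehat w-w,F(w)\rangle,\qquad F(w)=\begin{pmatrix}-A^\top\lambda\\-B^\top\lambda\\Ax+By-b\end{pmatrix}.$$

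For $\beta_k\equiv\beta$, write $H=H_k$ and $\widehat w_t=\frac1t\sum_{k=1}^t\widehat w^k$. The main theorem of [11] asserts, for $\tau\in(1,4/3)$, that

$$G(\widehat w_t,w)\le\frac1{2t}\big(\|w-w^1\|_H^2+R\big),\qquad\forall w\in\mathscr W,\ t\ge1.\tag{2.3}$$

The constant derived in its proof [11, (A.38)] is

$$R=\frac12\Big(\frac1\tau\|y^0-y^1\|_D^2+\frac{\tau-1}\tau\beta\|B(y^0-y^1)\|^2\Big),\qquad D=\frac\beta{\gamma_2}I-\beta B^\top B.\tag{2.4}$$

The statement of [11, Theorem A.3] omits the subscript $D$, and that of [11, Theorem 3.2] also has $\tau$ in place of $1/\tau$. Section 4 shows that both printed versions are false. The statement to prove is therefore (2.3) with (2.4).

**2.2. The existing proofs.** The argument of [11], following [5], rewrites (2.2) as a prediction-correction method and arrives at a possibly indefinite quadratic form. Expanding this form produces the cross term $\langle\lambda^k-\lambda^{k+1},B(y^k-y^{k+1})\rangle$, which is bounded twice. The first bound uses monotonicity of $\partial\theta_2$, splits the proximal matrix into two parts, and applies Young's inequality to each. The second uses a third Young inequality with an auxiliary parameter. The parameter is then tuned and the two bounds are added [11, Lemmas A.2–A.5].

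For primal-dual methods, Li and Yan [7, Lemma 3.3] use a similar splitting. Dai and Yan [3, Section 5.3.2] take a weighted combination of two bounds on the cross term. Ma et al. [9] use a spectral splitting to invoke an earlier theorem on indefinite proximal ADMM. Banert, Upadhyaya, and Giselsson [1, Lemma 4] combine four subgradient inequalities in a Lyapunov function containing function values, and then complete squares three times. These four papers also treat smooth terms, preconditioners, or extrapolation parameters, which we do not consider.

## 3. A GAIN ESTIMATE AND THE ERGODIC RATE

The proof is written in terms of the scaled increment and the scaled residual

$$d^k=\beta_k(y^{k+1}-y^k),\qquad e^k=\lambda^k-\widehat\lambda^k.$$

The optimality conditions and the multiplier update in (2.2) read

$$A^\top\widehat\lambda^k+\beta_kP(x^k-x^{k+1})\in\partial\theta_1(x^{k+1}),\qquad B^\top\widehat\lambda^k-\frac{d^k}\sigma\in\partial\theta_2(y^{k+1}),\qquad\widehat\lambda^k-\lambda^{k+1}=Bd^k.\tag{3.1}$$

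We also have

$$\beta_k\|w^k-\widehat w^k\|_{H_k}^2=\beta_k^2\|x^k-x^{k+1}\|_P^2+\frac1\sigma\|d^k\|^2+\|e^k\|^2.\tag{3.2}$$

**3.1. Two one-step estimates.** The first estimate is the standard one for ADMM (cf. [6] and [11, Lemma A.1]). We prove it directly.

**Lemma 3.1.** *For all $k\ge0$ and $w\in\mathscr W$,*

$$2G(\widehat w^k,w)\le\|w^k-w\|_{H_k}^2-\|w^{k+1}-w\|_{H_k}^2-\|w^k-\widehat w^k\|_{H_k}^2+\frac1{\beta_k}\|Bd^k\|^2.\tag{3.3}$$

*Proof.* The linear part of $F$ is skew-symmetric, so $F(w)$ may be replaced by $F(\widehat w^k)$ in $G(\widehat w^k,w)$. The last block of $F(\widehat w^k)$ equals $(\lambda^k-\lambda^{k+1})/\beta_k$. Hence the two subgradient inequalities from (3.1) give

$$
\begin{aligned}
2G(\widehat w^k,w)&\le2\langle\widehat w^k-w,H_k(w^k-w^{k+1})\rangle\\
&=\|w^k-w\|_{H_k}^2-\|w^{k+1}-w\|_{H_k}^2-\|w^k-\widehat w^k\|_{H_k}^2+\|w^{k+1}-\widehat w^k\|_{H_k}^2.
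\end{aligned}
$$

Finally, $w^{k+1}-\widehat w^k=(0,0,-Bd^k)$. □

Only the last term of (3.3) needs to be controlled. Define

$$\mu=\frac\tau{2-\tau},\qquad\psi(d)=\frac1\sigma\|d\|^2-\frac1\mu\|Bd\|^2.$$

By (2.1), the operator norm of $B$ satisfies $\sigma\|B\|^2\le\tau$. In particular, $\psi(d)\ge\frac{\tau-1}\sigma\|d\|^2\ge0$.

**Lemma 3.2 (gain estimate).** *For all $k\ge1$,*

$$\frac1\mu\|Bd^k\|^2\le\mu\|e^k\|^2+\psi(d^{k-1})-\psi(d^k).\tag{3.4}$$

*Proof.* Let $p=Bd^{k-1}$ and $e=e^k$, so that $\widehat\lambda^{k-1}-\widehat\lambda^k=p+e$. By (3.1), monotonicity of $\partial\theta_2$ between $y^k$ and $y^{k+1}$ gives $\|d^k\|^2\le\langle d^k,\,d^{k-1}-\sigma B^\top(p+e)\rangle$. Therefore

$$\|d^k\|\le\|d^{k-1}-\sigma B^\top(p+e)\|.\tag{3.5}$$

Square (3.5), use $\sigma\|B\|^2\le\tau$, and then use $2\langle p,e\rangle\le\frac1\mu\|p\|^2+\mu\|e\|^2$:

$$
\begin{aligned}
\frac1\sigma\|d^k\|^2-\frac1\sigma\|d^{k-1}\|^2&\le-2\langle p,p+e\rangle+\tau\|p+e\|^2\\
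&=-\frac\tau\mu\|p\|^2+2(\tau-1)\langle p,e\rangle+(2-\tau)\mu\|e\|^2\\
&\le-\frac1\mu\|p\|^2+\mu\|e\|^2.
\end{aligned}
$$

Thus $\frac1\sigma\|d^k\|^2\le\psi(d^{k-1})+\mu\|e^k\|^2$, which is (3.4). □

**3.2. The ergodic rate.** For $k\ge1$, let

$$V_k(w)=\frac1{\beta_k}\|w^k-w\|_{H_k}^2+\frac1{2\beta_k^2}\psi(d^{k-1})\ge0,\qquad q=\frac12\max\{\mu,\ 3\tau-2\}.$$

Both $\mu$ and $3\tau-2$ increase with $\tau$ and equal $2$ at $\tau=4/3$. Thus $q\le1$, and $q<1$ if $\tau<4/3$.

**Lemma 3.3.** *For all $k\ge1$ and $w\in\mathscr W$,*

$$2G(\widehat w^k,w)+(1-q)\|w^k-\widehat w^k\|_{H_k}^2\le\beta_k\big(V_k(w)-V_{k+1}(w)\big).\tag{3.6}$$

*Proof.* Since $\sigma\|B\|^2\le\tau$, we have $\big(1-\frac1{2\mu}\big)\|Bd^k\|^2\le\frac{3\tau-2}{2\sigma}\|d^k\|^2$. Adding half of (3.4) and using (3.2) yields

$$\|Bd^k\|^2\le q\beta_k\|w^k-\widehat w^k\|_{H_k}^2+\tfrac12\big(\psi(d^{k-1})-\psi(d^k)\big).$$

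Insert this into (3.3). The claim follows because $H_{k+1}/\beta_{k+1}\preceq H_k/\beta_k$ and $\psi(d^k)/\beta_{k+1}^2\le\psi(d^k)/\beta_k^2$. □

**Theorem 3.1.** *Let $\theta_1,\theta_2$ be proper convex functions, and let $\{w^k\}$ be generated by (2.2) under (2.1) with $\beta_k\equiv\beta$. Then, for all $w\in\mathscr W$ and $t\ge1$,*

$$G(\widehat w_t,w)\le\frac1{2t}\left(\|w-w^1\|_H^2+\frac12\Big(\frac1\tau\|y^0-y^1\|_D^2+\frac{\tau-1}\tau\beta\|B(y^0-y^1)\|^2\Big)\right).$$

*Proof.* Sum (3.6) over $k=1,\dots,t$. Since $G(\cdot,w)$ is convex, $q\le1$, and $V_{t+1}(w)\ge0$,

$$2t\,G(\widehat w_t,w)\le\beta V_1(w)=\|w-w^1\|_H^2+\frac\beta2\psi(y^0-y^1).$$

By the definitions of $\psi$ and $D$, we have $\beta\psi(d)=\frac1\tau\|d\|_D^2+\frac{\tau-1}\tau\beta\|Bd\|^2$ for every $d$. □

**Remark 3.1.** The vector on the right of (3.5) is a gradient step for $d\mapsto\frac12\|Bd+e^k\|^2$ taken from $d^{k-1}$. It has the form of the error recursion of a least-mean-squares filter with noise $e^k$. Bounds of the type (3.4) are classical for such filters; see the small-gain analysis of Sayed and Rupp [10]. Monotonicity between consecutive iterates is a standard tool for ADMM, and the form $\psi$ already occurs in [5, 11]. The scaling that makes $H_k/\beta_k$ nonincreasing is used in [8].

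Our contribution is the reduction to (3.5), which we have not seen in earlier proofs of the $4/3$ threshold. After this reduction, one Young inequality suffices, and no matrix is split. Moreover, (3.5) contains no penalty parameter, so variable penalties need no separate treatment in Lemma 3.2.

**Remark 3.2.** The leading factor $\frac12$ in (2.4) can be lowered to $c=\frac{\tau-1}{2-\tau}\in[0,\frac12]$. Indeed, $c\mu\le1$ and $\tau(1-c/\mu)=1$. Giving (3.4) the weight $c$ in the proof of Lemma 3.3 therefore yields (3.6) with $q=1$ and with $c$ in place of $\frac12$ in $V_k$.

Theorem 3.1 also includes $\tau=4/3$, the value used in the experiments of [11]. An ergodic rate at the corresponding endpoint of the Chambolle–Pock method appears in [1, Theorem 1].

## 4. A NUMERICAL EXAMPLE

The following exact computation shows that the two constants printed in [11] must be corrected, even for basis pursuit. Fix $\beta>0$, put $s=1/(40\beta)$, and take $\theta_1=|\cdot|$, $\theta_2=\|\cdot\|_1$, and

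$$A=1,\quad B=(1,\ 3),\quad b=3s,\quad\gamma_1=1,\quad\gamma_2=\tfrac1{10},\quad\tau=\tfrac54.$$

Then $\sigma=1/8$, and the $y$-step is soft thresholding at level $5s$. Start from $x^0=0$, $y^0=(3s,0)$, and $\lambda^0=2/5$. The first two iterations give

$$x^1=x^2=0,\quad\widehat\lambda^0=\lambda^1=\widehat\lambda^1=\tfrac25,\quad y^1=(0,s),\quad y^2=(0,2s),\quad\lambda^2=\tfrac25-3\beta s.$$

For $t=1$ and $w=w^2$, we find $2G(\widehat w^1,w)=18\beta s^2$ and $\|w-w^1\|_H^2=17\beta s^2$. Hence (2.3) requires $R\ge\beta s^2$.

Here $\|y^0-y^1\|^2=10s^2$ and $B(y^0-y^1)=0$. The constants printed in [11, Theorem 3.2] and [11, (A.36)] are therefore $\frac{25}4s^2$ and $4s^2$, and both are too small when $\beta>25/4$. The constant (2.4) equals $40\beta s^2$.

## 5. CONCLUSION

For a constant penalty and $\tau\in[1,4/3]$, the ergodic rate of the fully linearized ADMM follows from the standard one-step inequality and one gain estimate for the increments of the second block. The restriction $\tau\le4/3$ says that the gain $\tau/(2-\tau)$ is at most $2$. The appendix shows that the same inequality also yields the convergence results of [11].

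## APPENDIX A. CONVERGENCE OF THE ITERATES

Let $\mathscr W^*$ be the set of KKT points of (1.1), that is, of triples satisfying

$$A^\top\lambda^*\in\partial\theta_1(x^*),\qquad B^\top\lambda^*\in\partial\theta_2(y^*),\qquad Ax^*+By^*=b.$$

This is the solution set of the variational inequality [11, (A.5)]. As in [11], we take it to be nonempty. We also make explicit the closedness that is used there when passing to limits. Both conditions hold for every feasible basis pursuit problem.

The next theorem contains [11, Theorems A.1 and A.2]. It allows $P$ to be singular and does not require $\beta_k$ to become constant. Given (3.6), the argument is the usual one for semi-proximal methods; see, e.g., [4, Theorem 3.3].

**Theorem A.1.** *Let $\theta_1,\theta_2$ be closed proper convex functions, and let $\mathscr W^*\ne\emptyset$. Suppose that (2.1) holds with $\tau<4/3$ and $\sup_k\beta_k<\infty$. Then the sequence $\{w^k\}$ generated by (2.2) converges to a point of $\mathscr W^*$.*

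*Proof.* Let $w^*\in\mathscr W^*$ be arbitrary. The KKT conditions give $G(\widehat w^k,w^*)\ge0$. By (3.6), $V_k(w^*)$ is nonincreasing. Since $q<1$ and $\{\beta_k\}$ is bounded, (3.6) also gives $\sum_k\|w^k-\widehat w^k\|_{H_k}^2<\infty$. By (3.2),

$$P(x^k-x^{k+1})\to0,\qquad d^k\to0,\qquad e^k\to0.$$

Writing $r^k=Ax^k+By^k-b$, we deduce that $r^{k+1}=(e^k+Bd^k)/\beta_k\to0$ and $\widehat\lambda^k-\lambda^{k+1}\to0$.

The definition of $P$ gives

$$\frac1{\gamma_1}\|x^k-x^*\|^2=\|x^k-x^*\|_P^2+\|r^k-B(y^k-y^*)\|^2.$$

Hence there is a constant $\kappa$, independent of $k$ and $w^*$, such that

$$\|w^k-w^*\|^2\le\kappa\big(V_k(w^*)+\|r^k\|^2\big).\tag{A.1}$$

In particular, $\{w^k\}$ is bounded, so some subsequence $w^{k_j}$ converges to a point $w^\infty$. The graphs of $\partial\theta_1$ and $\partial\theta_2$ are closed. Passing to the limit in (3.1) with $k=k_j-1$, and using $r^{k_j}\to0$, shows that $w^\infty\in\mathscr W^*$.

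The sequence $V_k(w^\infty)$ is therefore nonincreasing. It tends to zero along $k_j$, so it tends to zero. Now (A.1) with $w^*=w^\infty$ gives $w^k\to w^\infty$. □
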